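# The minimax sub-optimality of certainty equivalent policies in Euclidean systems with additive noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A certainty equivalent policy feeds a state estimate to the optimal controller of the fully observed system. Bozkurt, Mahajan, Nayyar and Ouyang bound its sub-optimality by a weighted sum of estimation errors. We determine how far the choice of estimator can improve this guarantee for systems with a Euclidean state, additive process noise, Lipschitz dynamics and cost, and bounded mean square filtering error. In the worst case over such systems of all dimensions, the best achievable gap equals an explicit expression in which the errors add in squares.

For non-expansive dynamics, an $L$-Lipschitz cost and observation noise at most $r$, the guarantee over $T$ steps falls from $2LrT^2$ to $(4/3+o(1))LrT^{3/2}$. Accurate estimators cannot deliver this rate. If the estimation error is limited to $\eta\in[\sqrt2r,r\sqrt T]$, the minimax gap has order $Lr^2T^2/\eta$. With the $\ell_1$ norm, or with non-additive noise, there are models in which every estimator loses order $LrT^2$.

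## I. Introduction

A controller that sees its plant through an imperfect sensor faces a partially observable Markov decision process (POMDP). Dynamic programming over beliefs solves such problems in principle [3], but they are PSPACE-hard [4]. A common substitute is to solve the fully observed problem and apply its solution to an estimate of the state. With the conditional mean as the estimate, this is optimal for linear quadratic Gaussian systems [5].

Bozkurt, Mahajan, Nayyar and Ouyang [1], [2] study this *certainty equivalent* policy for general POMDPs and arbitrary estimators. Using approximate information states [6], they bound its sub-optimality by a quantity that increases with the estimation error. Because the estimator is arbitrary, their work raises a design question. Which estimator has the best guarantee, and what is that guarantee?

Their bound points to the most accurate estimator. We show that this choice can be worse than the best one by a factor of order $\sqrt T$. Our contributions, for Lipschitz models with a Euclidean state and additive process noise, are the following.

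- We find the exact minimax sub-optimality over models of all dimensions. The formula holds for every horizon and all positive sequences of Lipschitz constants and filtering errors (Theorems 1 and 2). It is attained by moving the conditional mean towards states of lower cost-to-go.
- For non-expansive dynamics and bounded observation noise, we find the minimax sub-optimality under a limit on the estimation error, up to absolute constants (Theorem 3). It grows as the limit is tightened.
- We give a linear Gaussian system of dimension $T+3$, with convex cost, in which the Kalman filter loses the factor $\sqrt T$. We also show that neither the Euclidean norm nor additive noise can be dropped.

The estimators we use have precedents. An estimate that balances filtering error against cost-to-go appears in Whittle's risk-sensitive certainty equivalence principle [7], and cost-biased estimates appear in adaptive control [8]. Acting at a proximal point, with the quadratic inf-convolution as a potential, is the technique of [9]. Steering by a simulated copy of the plant is the "control with a guide" of [10]. For linear Gaussian signals, [11] studies filters whose output has the law of the state process, and shows that this requirement raises the error.

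Among lower bounds, [12] proves a gap linear in $T$ for the conditional mean in a scalar linear quadratic problem with action-dependent observations. Ours hold for every estimator, or for every estimator of a given accuracy. To our knowledge, the exact minimax value and the trade-off with accuracy are new.

Sec. II states the model and the results, Sec. III gives examples, Sec. IV contains the proofs, and Sec. V concludes.

*Notation:* The norm $\|\cdot\|$ is Euclidean unless stated otherwise. We write $S_{1:t}$ for $(S_1,\dots,S_t)$ and $\mathrm{Lip}(V)$ for the Lipschitz constant of $V$. Empty products equal one. For $k\in\mathbb Z^n$, the vector $(-1)^k$ has entries $(-1)^{k_i}$.

## II. System model and the main results

A POMDP $\mathcal P$ has horizon $T$, state $S_t\in\mathbb R^d$, observation $Y_t$ and action $A_t$. The observation and action spaces are Borel and may depend on $t$. The pair $(S_1,Y_1)$ has a given law, and

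$$S_{t+1}=f_t(S_t,A_t)+W_t. \tag{1}$$

Here $f_t$ is measurable, and $W_t$ has an arbitrary fixed law and is independent of the past. The observation $Y_{t+1}$ is drawn from an arbitrary kernel given $(S_t,A_t,S_{t+1})$.

A policy $\mu$ selects $A_t$ from the history $H_t=(Y_{1:t},A_{1:t-1})$. Its cost is $J(\mu)=\mathbb E^\mu\sum_{t=1}^Tc_t(S_t,A_t)$, and $J^{\mathcal P}=\inf_\mu J(\mu)$. We use the standard fact that the conditional law of $S_{1:t}$ given $H_t$ does not depend on the policy.

### A. Certainty equivalent policies

Let $\mathcal M$ be the same system with the state observed. Its value functions satisfy $V_{T+1}=0$ and

$$V_t(s)=\min_a\big\{c_t(s,a)+\mathbb E\,V_{t+1}(f_t(s,a)+W_t)\big\}. \tag{2}$$

Put $J^{\mathcal M}=\mathbb E\,V_1(S_1)$. Then $J^{\mathcal M}\le J^{\mathcal P}$. Fix positive numbers $L_t$, $\lambda_t$ and $r_t$.

**Assumption 1** The costs are measurable and bounded below, $V_t$ and $J^{\mathcal M}$ are finite, and a measurable function $\pi_t$ attains the minimum in (2).

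**Assumption 2** For every $a$, the map $c_t(\cdot,a)$ is $L_t$-Lipschitz and the map $f_t(\cdot,a)$ is $\lambda_t$-Lipschitz.

**Assumption 3** The conditional mean $m_t=\mathbb E[S_t\mid H_t]$ exists, and $\mathbb E\|S_t-m_t\|^2\le r_t^2$ under every policy.

Assumption 3 holds in particular when $\|Y_t-S_t\|\le r_t$, which is Example 1 of [1]. Let $\mathcal C$ be the class of all such models, in all dimensions.

An *estimator* $\mathcal E$ is a sequence of measurable maps $\mathcal E_t$ from histories to $\mathbb R^d$. Its certainty equivalent policy, sub-optimality gap and error are

$$\mu^{\mathcal E}_t(h_t)=\pi_t(\mathcal E_t(h_t)),\qquad \Delta(\mathcal P,\mathcal E)=J(\mu^{\mathcal E})-J^{\mathcal P},$$

$$\eta_t(\mathcal E)=\sup_{h_t}\mathbb E\big[\|S_t-\mathcal E_t(h_t)\|\,\big|\,h_t\big].$$

Write $\eta(\mathcal E)=\max_t\eta_t(\mathcal E)$, and define

$$\delta_0=r_1,\qquad \delta_t=\lambda_tr_t+r_{t+1},\qquad \delta_{\tau,t}=\lambda_{\tau+1}\cdots\lambda_{t-1}\,\delta_\tau\quad(0\le\tau<t).$$

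Equation (2) gives $\mathrm{Lip}(V_t)\le L_t+\lambda_t\mathrm{Lip}(V_{t+1})$. For bounded costs and an estimator with $\eta_t(\mathcal E)\le r_t$, substituting this recursion into [1, Theorem 1] yields

$$\Delta(\mathcal P,\mathcal E)\le 2\sum_{t=1}^TL_t\Big(r_t+\sum_{\tau=1}^{t-1}\delta_{\tau,t}\Big). \tag{3}$$

### B. The minimax gap

The quantity that replaces (3) is

$$\Gamma=\sum_{t=1}^TL_tR_t,\qquad R_t^2=r_t^2+D_t^2,\qquad D_t^2=\sum_{\tau=0}^{t-1}\delta_{\tau,t}^2. \tag{4}$$

Note that $D_1=r_1$ and $D_{t+1}^2=\lambda_t^2D_t^2+\delta_t^2$.

Given weights $\beta_t>0$, let $K_{T+1}=0$ and $K_t=\beta_t+\lambda_t^2K_{t+1}$. The *optimistic estimator* is

$$\mathcal E^\beta_t(h_t)\in\arg\min_{s\in\mathbb R^d}\big\{V_t(s)+K_t\|s-m_t\|^2\big\}. \tag{5}$$

The minimizers form a non-empty compact set. We take the lexicographically smallest, which is a measurable choice.

**Theorem 1** For every $\mathcal P\in\mathcal C$,

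$$J(\mu^{\mathcal E^\beta})-J^{\mathcal M}\le\sum_{t=1}^T\Big(\frac{L_t^2}{4\beta_t}+\beta_tR_t^2\Big). \tag{6}$$

In particular, $\beta_t=L_t/(2R_t)$ gives $\Delta(\mathcal P,\mathcal E^\beta)\le\Gamma$.

**Theorem 2** For every $\varepsilon\in(0,1)$ there is a model $\mathcal P\in\mathcal C$ in which every estimator, deterministic or randomized, has $\Delta(\mathcal P,\mathcal E)\ge(1-\varepsilon)\Gamma$. The model has bounded costs, finite action sets, $\|Y_t-S_t\|\le r_t$, and dimension $1+\lceil128\varepsilon^{-2}\log(4T/\varepsilon)\rceil$. Moreover,

$$\sup_{\mathcal P\in\mathcal C}\ \inf_{\mathcal E}\ \Delta(\mathcal P,\mathcal E)=\sup_{\mathcal P\in\mathcal C}\big(J^{\mathcal P}-J^{\mathcal M}\big)=\Gamma. \tag{7}$$

Thus $\Gamma$ is also the worst-case price of partial observation. Measured against $J^{\mathcal M}$, no policy of any kind has a better guarantee over $\mathcal C$ than certainty equivalence with the estimator (5).

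**Corollary 1** Let $L_t=L$, $\lambda_t=\lambda$ and $r_t=r$.

1. If $\lambda=1$, the bound (3) equals $2LrT^2$. In contrast, $\Gamma/(LrT^{3/2})$ lies in $[4/3,\sqrt2]$ and tends to $4/3$.
2. If $\lambda<1$, the bound (3) divided by $T$ tends to $4Lr/(1-\lambda)$. In contrast, $\Gamma/T$ tends to $Lr\sqrt{2/(1-\lambda)}$.

*Proof.* If $\lambda=1$, then $R_t^2=(4t-2)r^2$. Concavity gives $\sum_t\sqrt{4t-2}\ge\int_0^T2\sqrt u\,du$, and the ratio of the two sides tends to one. The upper bound follows from the Cauchy–Schwarz inequality and $\sum_t(4t-2)=2T^2$. If $\lambda<1$, then $R_t^2\to r^2+(1+\lambda)^2r^2/(1-\lambda^2)=2r^2/(1-\lambda)$. The values of (3) follow by summation. ∎

The estimator (5) depends on the cost through $V_t$. Randomization removes this dependence.

**Proposition 1** Let $\mathcal P\in\mathcal C$. Sample $\hat S_1$ from the law of $S_1$ given $H_1$. Set $\hat S_{t+1}=f_t(\hat S_t,A_t)+\hat W_t$, where $\hat W_t$ is a fresh sample from the law of $W_t$ given $H_{t+1}$. Then the policy $A_t=\pi_t(\hat S_t)$ has cost at most $J^{\mathcal M}+\Gamma$.

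**Remark 1** These comparisons are between guarantees expressed through $(L_t,\lambda_t,r_t)$. The bounds in [1], [2] use the actual value of $\mathrm{Lip}(V_t)$ and need only first moments of the error, so they can be smaller on a particular model.

### C. Estimators of prescribed accuracy

Let $\mathcal C_0$ be the class of models with $L_t=L$, $\lambda_t=1$ and $\|Y_t-S_t\|\le r$ that satisfy Assumptions 1 and 2. Define

$$\Delta^*(\eta)=\sup_{\mathcal P\in\mathcal C_0}\ \inf_{\mathcal E:\ \eta(\mathcal E)\le\eta}\Delta(\mathcal P,\mathcal E).$$

**Theorem 3** For all $T\ge1$ and $\eta\ge\sqrt2\,r$,

$$\frac1{14}\cdot\frac{Lr^2T^2}{\min\{\eta,r\sqrt T\}}\ \le\ \Delta^*(\eta)\ \le\ 2\cdot\frac{Lr^2T^2}{\min\{\eta,r\sqrt T\}}.$$

**Remark 2** In $\mathcal C_0$, the raw observation is already an estimate with error at most $r$. Yet in the planar model of Sec. III-A, a gap of at most $\kappa LrT^{3/2}$ requires $\eta(\mathcal E)\ge r\sqrt T/(8\kappa+8)$. An estimator that attains the minimax rate there must be less accurate than the sensor by a factor of order $\sqrt T$.

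## III. Illustrative examples

### A. Bounded observation noise in the plane

*1) System model:* The state is $s=(x,z)\in\mathbb R^2$ and the action is $a=(p,q)\in\mathbb R^2$. Let $Z_1,Z_2,\dots$ be independent and uniform on $\{\pm r\}$. Put

$$X_1=0,\qquad X_{t+1}=p_t+\|S_t-A_t\|,\qquad Y_t=(X_t,0).$$

The cost is $c(s,a)=\frac L2\big([x]+[\,\|s-a\|\,]\big)$, where $[\cdot]$ clips to the interval $[0,4rT^{3/2}]$. This model is in $\mathcal C_0$.

*2) Certainty equivalent policy:* We always have $X_{t+1}\ge X_t$, with equality if $A_t=S_t$. Hence $V_t(s)=\frac L2(T-t+1)[x]$, and $\pi_t(s)=s$ is the unique minimizer in (2). The action therefore equals the estimate, and every policy is certainty equivalent for some estimator.

*3) Sub-optimality bound:* Suppose $\eta(\mathcal E)\le\eta\le r\sqrt T$. Given $H_t$, put $u=X_t-p_t$ and $e=\mathbb E[\|S_t-A_t\|\mid H_t]\le\eta$. By convexity,

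$$e=\tfrac12\|(u,r-q_t)\|+\tfrac12\|(u,r+q_t)\|\ge\sqrt{u^2+r^2}.$$

So $e\ge r$, and

$$\mathbb E[X_{t+1}-X_t\mid H_t]=e-u\ge e-\sqrt{e^2-r^2}\ge\frac{r^2}{2\eta}.$$

Both values of $Z_t$ have conditional probability $1/2$, so $\|S_t-A_t\|\le2\eta$. Thus $X_{t+1}-X_t\le4\eta$, and clipping never occurs. It follows that

$$J(\mu^{\mathcal E})\ge\frac L2\sum_{t=1}^T\Big(\frac{(t-1)r^2}{2\eta}+r\Big)\ge\frac{Lr^2T^2}{8\eta}.$$

The constant action $0$ gives $\|S_t\|=r\sqrt t$ and total cost at most $LrT^{3/2}$. Therefore

$$\Delta(\mathcal P,\mathcal E)\ge\frac{Lr^2T^2}{8\eta}-LrT^{3/2}. \tag{8}$$

This also proves the claim in Remark 2.

### B. A linear Gaussian system with convex cost

*1) System model:* The state is $(x,u,v,z)\in\mathbb R^3\times\mathbb R^T$. An action is $(a^1,a^2,a^3)$ with $a^3\ge|a^2|$. The next state is

$$x'=x+a^3,\qquad u'\sim\mathcal N(0,r^2),\qquad v'=u+a^1,\qquad z'=(v+a^2,z^1,\dots,z^{T-1}),$$

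where $u'$ is drawn independently of the past. Initially $u\sim\mathcal N(0,r^2)$ and the other components vanish. The sensor reports every component except $u$. The cost is $|x|+2\|z\|$.

Thus a disturbance can be cancelled for free while it is hidden. One step later it can be cancelled by spending fuel, which $x$ records. Whatever remains is stored in $z$.

The objective in (2) is continuous, and is coercive in the action components on which it depends. So the model is in $\mathcal C$ with $L_t=\sqrt5$, $\lambda_t=1$ and $r_t=r$.

*2) Certainty equivalent policy:* Take $t<T$ and a state with $x\ge0$ and $z=0$. After action $a$, every later per-step cost is at least

$$x+a^3+2|v+a^2|\ \ge\ x+|v|+|v+a^2|+(a^3-|a^2|).$$

The feedback law $a=(-u,-v,|v|)$ makes every later cost equal to $x+|v|$. Hence every optimal action at such a state has $a^2=-v$ and $a^3=|v|$. Also $J^{\mathcal M}=0$.

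The Kalman estimate is $(x,0,v,z)$. Its certainty equivalent policy therefore keeps $z=0$ and spends fuel $|v_t|$ at each time $t<T$.

*3) Sub-optimality bound:* For $t\ge2$ we have $v_t=u_{t-1}+a^1_{t-1}$, and the two summands are independent. So $\mathbb E|v_t|\ge r\sqrt{2/\pi}$. Summing, the policy based on the Kalman filter costs at least $r(T-1)(T-2)/\sqrt{2\pi}$. By Theorem 1 and Corollary 1, the optimistic estimator gives cost at most $\sqrt{10}\,rT^{3/2}$.

The fully observed controller expects no further errors, so it pays to remove each one. These payments add linearly, whereas errors left in place would add in squares.

### C. Other norms and non-additive noise

*1) System model:* Let $T\ge2$, and keep $X_1$, $Z_t$ and $Y_t$ from Sec. III-A. The actions are $r$, $-r$ and $\star$. Put $\varrho(s,\pm r)=\|s-(0,\pm r)\|$, and let $\varrho(s,\star)$ be the smaller of these two numbers. The cost is $L\min\{\varrho(s,a),2rT\}$, plus a fee $\gamma>0$ when $a=\star$. Consider two variants.

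- (i) The norm is $\ell_1$, and $X_{t+1}=\varrho(S_t,A_t)$. The noise is additive.
- (ii) The norm is Euclidean. With probability $\min\{\varrho(S_t,A_t)/(rT),1\}$ we set $X_{t+1}=rT$, and otherwise $X_{t+1}=0$.

Both satisfy the assumptions of [1], with an $L$-Lipschitz cost and a transition kernel that is 1-Lipschitz in the Wasserstein-1 distance.

*2) Certainty equivalent policy:* At each state, $\star$ has the same transition as one of the other actions and a higher cost. So no certainty equivalent policy uses it.

*3) Sub-optimality bound:* A policy that avoids $\star$ misses $Z_t$ with conditional probability $1/2$. In (i) this gives $\mathbb EX_t=r(t-1)$. In (ii) it gives $\mathbb EX_t=rT\big(1-(1-1/T)^{t-1}\big)\ge r(t-1)/2$.

The per-step cost is at least $LX_t$, while always playing $\star$ costs $\gamma T$ in total. In both variants, every estimator therefore has gap at least $LrT(T-1)/4-\gamma T$, where $\gamma$ is arbitrarily small.

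## IV. Proofs

### A. A one-step inequality

Fix a policy, which may use private random seeds. Let $\mathcal F_t$ be generated by $H_t$ and the seeds used up to time $t$.

**Lemma 1** If $\hat S$ is $\mathcal F_t$-measurable and $q=\mathbb E\|\hat S-m_t\|^2<\infty$, then

$$\mathbb E\|\hat S-S_t\|^2\le q+r_t^2, \tag{9}$$

and, for $t<T$,

$$\mathbb E\|f_t(\hat S,A_t)+W_t-m_{t+1}\|^2\le\lambda_t^2q+\delta_t^2. \tag{10}$$

*Proof.* Let $e_t=S_t-m_t$. Beliefs do not depend on the policy, so conditioning on the seeds does not change them. Hence $\mathbb E[e_t\mid\mathcal F_t]=0$, which gives (9). By the tower property, also $\mathbb E[e_{t+1}\mid\mathcal F_t]=0$.

Write $f=f_t(\cdot,A_t)$. By (1), the vector in (10) equals $f(\hat S)-f(S_t)+e_{t+1}$. The vector $f(\hat S)-f(m_t)$ is square integrable and $\mathcal F_t$-measurable, so it is orthogonal to $e_{t+1}$. The left side of (10) therefore equals

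$$\mathbb E\|f(\hat S)-f(S_t)\|^2+2\,\mathbb E\langle f(m_t)-f(S_t),e_{t+1}\rangle+\mathbb E\|e_{t+1}\|^2.$$

By (9) and the Cauchy–Schwarz inequality, this is at most $\lambda_t^2(q+r_t^2)+2\lambda_tr_tr_{t+1}+r_{t+1}^2=\lambda_t^2q+\delta_t^2$. ∎

### B. Proofs of Theorem 1 and Proposition 1

*Proof of Theorem 1.* Let $\hat S_t$ be the minimizer in (5) and $\Phi_t$ the minimum value, with $\Phi_{T+1}=0$. Moving $\hat S_t$ slightly towards $m_t$ cannot reduce the objective. Hence

$$\|\hat S_t-m_t\|\le\frac{\mathrm{Lip}(V_t)}{2K_t}, \tag{11}$$

and $q_t=\mathbb E\|\hat S_t-m_t\|^2$ is finite. From (9) and the inequality $L_tu\le L_t^2/(4\beta_t)+\beta_tu^2$,

$$\mathbb E\,c_t(S_t,A_t)\le\mathbb E\,c_t(\hat S_t,A_t)+\frac{L_t^2}{4\beta_t}+\beta_t(q_t+r_t^2).$$

The minimum $\Phi_{t+1}$ is at most the objective at $f_t(\hat S_t,A_t)+W_t$. This holds on every sample path, although the controller need not know that point. By (10),

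$$\mathbb E\,\Phi_{t+1}\le\mathbb E\,V_{t+1}\big(f_t(\hat S_t,A_t)+W_t\big)+K_{t+1}(\lambda_t^2q_t+\delta_t^2).$$

For $t=T$, both sides of this inequality are read as zero.

Add the last two displays. Since $A_t=\pi_t(\hat S_t)$ and $W_t$ is independent of $H_t$, equation (2) and the recursion for $K_t$ give

$$\mathbb E\,c_t(S_t,A_t)+\mathbb E\,\Phi_{t+1}\le\mathbb E\,\Phi_t+\frac{L_t^2}{4\beta_t}+\beta_tr_t^2+K_{t+1}\delta_t^2. \tag{12}$$

Evaluating the objective at $S_1$ gives $\mathbb E\,\Phi_1\le J^{\mathcal M}+K_1\delta_0^2$. All terms in (12) are bounded below, so by induction they are all finite. Summing over $t$,

$$J(\mu^{\mathcal E^\beta})-J^{\mathcal M}\le\sum_{t=1}^T\Big(\frac{L_t^2}{4\beta_t}+\beta_tr_t^2\Big)+\sum_{\tau=0}^{T-1}K_{\tau+1}\delta_\tau^2.$$

Unrolling the recursion for $K_t$ shows that $K_{\tau+1}\delta_\tau^2=\sum_{t>\tau}\beta_t\delta_{\tau,t}^2$. The last sum is thus $\sum_t\beta_tD_t^2$, which proves (6). ∎

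*Proof of Proposition 1.* Given $H_{t+1}$ and the seeds used up to time $t$, the variables $W_t$ and $\hat W_t$ have the same law. This has two consequences.

First, $\hat W_t$ is independent of $\mathcal F_t$ and distributed as $W_t$. Also $\hat S_1$ is distributed as $S_1$. So $(\hat S_t,A_t)$ is an optimally controlled trajectory of $\mathcal M$, and $\mathbb E\sum_tc_t(\hat S_t,A_t)=J^{\mathcal M}$.

Second, (10) holds with $\hat W_t$ in place of $W_t$. Starting from $\mathbb E\|\hat S_1-m_1\|^2\le r_1^2$, induction gives $\mathbb E\|\hat S_t-m_t\|^2\le D_t^2$. By (9), $\mathbb E\|\hat S_t-S_t\|\le R_t$. The result follows because $c_t$ is $L_t$-Lipschitz. ∎

### C. Proof of Theorem 2

We build a model in which a fully informed controller keeps the state on a lattice at no cost. An uninformed controller is pushed off the lattice. It then sees only the midpoint of a lattice cell, which is at distance at least $\delta_{t-1}$ from every action. One extra coordinate accumulates these distances in squares.

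We use Kirszbraun's theorem [13]: a 1-Lipschitz map from a subset of a Euclidean space into a Euclidean space has a 1-Lipschitz extension to the whole space. Set

$$\theta=1-\frac\varepsilon4,\qquad n=\Big\lceil\frac{128}{\varepsilon^2}\log\frac{4T}\varepsilon\Big\rceil,\qquad M=\Big\lceil\frac{4nT}\varepsilon\Big\rceil,\qquad \gamma=\frac{\varepsilon\Gamma}4,\qquad C=\max_tR_t.$$

*1) States, noise and actions.* The state is $s=(x,z)\in\mathbb R\times\mathbb R^n$. Its norm is given by $\|s\|^2=x^2+|z|^2$, where $|z|^2=\frac1n\sum_iz_i^2$. After rescaling $z$, this is the usual Euclidean norm.

Let $N_1,\dots,N_T$ be independent. The vector $N_1$ is uniform on $\{0,1\}^n$, and the others are uniform on $\{0,\dots,M\}^n$. Put

$$S_1=(0,2\delta_0N_1),\qquad W_t=(0,2\delta_tN_{t+1}).$$

The action set $\mathcal A_t$ is the support of $2\delta_{t-1}N_t$. At time 1 there is one further action, $\star$.

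*2) Sensor.* Define

$$\mathcal Z_t=\big\{2\delta_{t-1}k+(\delta_{t-1}-r_t)b:\ k\in\mathbb Z^n,\ b\in\{\pm1\}^n\big\}.$$

Since $0\le\delta_{t-1}-r_t<\delta_{t-1}$, each $z\in\mathcal Z_t$ determines $k=k(z)$. For $t\ge2$ we have $\delta_{t-1}-r_t=\lambda_{t-1}r_{t-1}>0$. In that case $z$ also determines $b$, and $\mathcal Z_t\cap\mathcal A_t=\emptyset$.

Let $Y_1=(0,\delta_0\mathbf 1)$, where $\mathbf 1$ is the all-ones vector. For $t\ge2$ and $S_t=(x,z)$, let

$$Y_t=\begin{cases}(x,\ \delta_{t-1}(2k+b)) & \text{if } z\in\mathcal Z_t,\\ S_t&\text{otherwise.}\end{cases}$$

Then $\|Y_t-S_t\|\le r_t$ for all $t$.

*3) Dynamics and cost.* For $a\in\mathcal A_t$, let

$$\mathcal Z_{t,a}=\{z\in\mathcal Z_t:\ |z-a|^2\ge\theta^2\delta_{t-1}^2+r_t^2\}.$$

Define a map $g_{t,a}$ with values in $\mathbb R\times\mathbb R^n$ by

$$g_{t,a}(a)=0,\qquad g_{t,a}(z)=\big(\theta\delta_{t-1},\ r_t(-1)^{k(z)}\big)\quad\text{for }z\in\mathcal Z_{t,a}.$$

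This map is 1-Lipschitz. For a pair $(a,z)$, the required inequality is the definition of $\mathcal Z_{t,a}$. For $z,z'\in\mathcal Z_{t,a}$, the images can differ in coordinate $i$ only if $k_i(z)\ne k_i(z')$. They then differ by at most $2r_t$, whereas

$$|z_i-z_i'|\ge2\delta_{t-1}-2(\delta_{t-1}-r_t)=2r_t.$$

Extend $g_{t,a}=(g^0_{t,a},g^1_{t,a})$ to $\mathbb R^n$ by Kirszbraun's theorem, and set

$$f_t(s,a)=\lambda_t\Big(\sqrt{x^2+g^0_{t,a}(z)^2},\ g^1_{t,a}(z)\Big),\qquad c_t(s,a)=L_t\min\{\|s-(0,a)\|,C\}.$$

Note that $f_t((0,a),a)=0$. With $\varrho_t(s)=\min_{a\in\mathcal A_t}\|s-(0,a)\|$, set

$$f_1(s,\star)=(\lambda_1\varrho_1(s),0),\qquad c_1(s,\star)=\gamma+L_1\min\{\varrho_1(s),C\}.$$

Each $f_t(\cdot,a)$ is $\lambda_t$ times a composition of 1-Lipschitz maps. The costs are bounded and $L_t$-Lipschitz, and the action sets are finite. So the model is in $\mathcal C$.

**Lemma 2** In this model, $J^{\mathcal M}=0$, $J^{\mathcal P}\le\gamma$, and $\pi_1(s)\ne\star$ for every $s$.

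*Proof.* Define non-decreasing functions by $U_{T+1}=0$ and $U_t(u)=L_t\min\{u,C\}+U_{t+1}(\lambda_tu)$.

If $a$ attains $\varrho_t(s)$, then $\|f_t(s,a)\|\le\lambda_t\varrho_t(s)$. Since $W_t\in\{0\}\times\mathcal A_{t+1}$, the next state satisfies $\varrho_{t+1}(S_{t+1})\le\lambda_t\varrho_t(s)$. Backward induction gives $V_t(s)\le U_t(\varrho_t(s))$. As $\varrho_1(S_1)=0$, we get $J^{\mathcal M}=0$.

After action $\star$ at state $s$, we have $X_2=\lambda_1\varrho_1(s)$. Whatever the later actions, $X_{t+1}\ge\lambda_tX_t$ and $c_t\ge L_t\min\{X_t,C\}$. So the total cost is at least $\gamma+U_1(\varrho_1(s))>V_1(s)$, and $\star$ is not optimal at $s$.

Finally, in $\mathcal P$, playing $\star$ costs $\gamma$ and leads to $S_2=W_1$. For $t\ge2$, a state $(0,z)$ with $z\in\mathcal A_t$ is observed exactly. Playing $z$ there costs nothing and leads to $S_{t+1}=W_t$. Hence $J^{\mathcal P}\le\gamma$. ∎

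**Lemma 3** Every policy that does not use $\star$ has cost at least $(1-3\varepsilon/4)\Gamma$.

*Proof.* By conditioning on its seeds, we may assume that the policy is deterministic.

*Step 1: A reference trajectory.* Let $B_t=(-1)^{N_t}$ for $t\ge1$, and let $B_0=B_1$. Define

$$O_t=2N_t+B_{t-1},\qquad \bar Z_t=2\delta_{t-1}N_t+(\delta_{t-1}-r_t)B_{t-1}=\delta_{t-1}O_t-r_tB_{t-1}.$$

Then $O_1=\mathbf 1$, $\bar Z_t\in\mathcal Z_t$ and $k(\bar Z_t)=N_t$.

Let $\bar x_1=0$ and $\bar x_{t+1}=\lambda_t(\bar x_t^2+\theta^2\delta_{t-1}^2)^{1/2}$. The recursion for $D_t$ gives

$$\bar x_t^2+\theta^2\delta_{t-1}^2=\theta^2D_t^2. \tag{13}$$

Let $\bar A_t$ be the action that the policy takes when it is fed the observations $(\bar x_\tau,\delta_{\tau-1}O_\tau)$ for $\tau\le t$. It is a function of $O=O_{1:T}$. Consider the event

$$\mathcal G=\{\bar Z_t\in\mathcal Z_{t,\bar A_t}\text{ for all }t\}.$$

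We claim that on $\mathcal G$ the true trajectory is $S_t=(\bar x_t,\bar Z_t)$ and $A_t=\bar A_t$. This holds for $t=1$. If it holds up to time $t$, then

$$S_{t+1}=\big(\bar x_{t+1},\ \lambda_tr_tB_t+2\delta_tN_{t+1}\big)=(\bar x_{t+1},\bar Z_{t+1}).$$

The sensor then reports $(\bar x_{t+1},\delta_tO_{t+1})$, so $A_{t+1}=\bar A_{t+1}$. This proves the claim.

By (13), on $\mathcal G$ we have

$$\|S_t-(0,A_t)\|^2\ge\bar x_t^2+\theta^2\delta_{t-1}^2+r_t^2\ge\theta^2R_t^2.$$

So the total cost on $\mathcal G$ is at least $\theta\Gamma$.

*Step 2: The signs remain hidden.* Call a value of $O$ *interior* if all its entries lie in $[1,2M-1]$. For $t\ge2$ and given $B_{t-1,i}$, exactly one value of $N_{t,i}$ puts $O_{t,i}$ outside this interval. Thus $O$ fails to be interior with probability at most $nT/(M+1)\le\varepsilon/4$.

Fix an interior value $o$. Each value of $N_1$ extends to exactly one sequence $N_{1:T}$ with $O=o$, through the recursion

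$$N_t=(o_t-B_{t-1})/2\in\{0,\dots,M\}^n,\qquad t\ge2.$$

All sequences $N_{1:T}$ are equally likely, so $N_1$ is uniform given $O=o$.

The recursion acts on each coordinate separately. Flipping $B_{t-1,i}$ changes $N_{t,i}$ by one and hence flips $B_{t,i}$. Changing $N_{1,i}$ therefore flips $B_{t,i}$ for every $t\ge0$. It follows that each $B_{t-1}$ is uniform on $\{\pm1\}^n$ given $O=o$.

*Step 3: The event $\mathcal G$ is likely.* Condition on $O=o$ with $o$ interior. The vector $v=\delta_{t-1}o_t-\bar A_t$ is then fixed. Its entries are odd multiples of $\delta_{t-1}$, so $|v_i|\ge\delta_{t-1}\ge r_t$.

By Step 2, the signs $\sigma_i=-\mathrm{sign}(v_i)B_{t-1,i}$ are independent and uniform. They satisfy

$$|\bar Z_{t,i}-\bar A_{t,i}|=|v_i|+r_t\sigma_i\ge\delta_{t-1}+r_t\sigma_i\ge0.$$

Writing $\bar\sigma$ for their average, we obtain

$$|\bar Z_t-\bar A_t|^2\ge\delta_{t-1}^2+r_t^2+2\delta_{t-1}r_t\bar\sigma.$$

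Hence $\bar Z_t\notin\mathcal Z_{t,\bar A_t}$ requires

$$\bar\sigma<-\frac{(1-\theta^2)\delta_{t-1}}{2r_t}\le-\frac\varepsilon8.$$

Hoeffding's inequality $\mathbb P(\bar\sigma\le-u)\le e^{-nu^2/2}$ bounds the probability of this event by $e^{-n\varepsilon^2/128}\le\varepsilon/(4T)$.

A union bound over $t$, together with Step 2, gives $\mathbb P(\mathcal G)\ge1-\varepsilon/2$. Costs are non-negative, so the expected cost is at least $(1-\varepsilon/2)\theta\Gamma\ge(1-3\varepsilon/4)\Gamma$. ∎

*Proof of Theorem 2.* By Lemma 2, no certainty equivalent policy uses $\star$. Lemmas 2 and 3 then give

$$\Delta(\mathcal P,\mathcal E)\ge(1-3\varepsilon/4)\Gamma-\gamma=(1-\varepsilon)\Gamma$$

for every estimator.

If $\star$ is deleted from the model, then $J^{\mathcal M}$ remains zero and Lemma 3 applies to all policies. In that model, $J^{\mathcal P}-J^{\mathcal M}\ge(1-\varepsilon)\Gamma$. Letting $\varepsilon\to0$ shows that both suprema in (7) are at least $\Gamma$. Theorem 1 shows that both are at most $\Gamma$. ∎

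### D. Proof of Theorem 3

Put $\eta'=\min\{\eta,r\sqrt T\}$, $F=Lr^2T^2/\eta'$ and $F_0=LrT^{3/2}$.

*Upper bound.* Let $\rho=\eta'/\sqrt2$, and use (5) with $\beta_t=L/(2\rho)$. Then $K_t=(T-t+1)L/(2\rho)$, while $\mathrm{Lip}(V_t)\le(T-t+1)L$. By (11), the estimate lies within $\rho$ of $m_t$.

Bounded observation noise gives $\mathbb E[\|S_t-m_t\|^2\mid h_t]\le r^2$. Hence $\eta(\mathcal E^\beta)\le\sqrt{\rho^2+r^2}\le\eta$. Using (6), $\sum_tR_t^2=2r^2T^2$ and $\eta'^2\le r^2T$, we get

$$\Delta(\mathcal P,\mathcal E^\beta)\le\frac{L\rho T}2+\frac{Lr^2T^2}\rho\le\Big(\frac1{2\sqrt2}+\sqrt2\Big)F\le2F.$$

*Lower bound.* For these parameters, the models of Theorem 2 lie in $\mathcal C_0$. So $\Delta^*(\eta)\ge\Gamma\ge\frac43F_0$ by Corollary 1. This suffices when $\eta\ge r\sqrt T$, because then $F=F_0$. Otherwise (8) also applies, and a convex combination of the two bounds gives

$$\Delta^*(\eta)\ge\frac47\Big(\frac F8-F_0\Big)+\frac37\cdot\frac43F_0=\frac F{14}.\qquad∎$$

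## V. Conclusion

For non-expansive dynamics, the order $T^2$ of the bound in [1] cannot be lowered under the assumptions made there, whichever estimator is used. With a Euclidean state and additive process noise, the best worst-case guarantee is exactly $\Gamma$, which then has order $T^{3/2}$. Reaching this order can require an estimate that is far less accurate than the sensor, so estimation error alone is not a sound criterion for choosing the estimator.

Two questions remain. The construction in Theorem 2 uses a dimension that grows as $\varepsilon\to0$, and we do not know the exact value in a fixed dimension. We also do not know the best constants in Theorem 3.
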